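# The Information Cost of Individual Fairness in Feature-Based Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a monopolist must learn about demand in order to set optimal individually fair prices. Segments have features in $[0,1]^d$, valuations in $[0,1]$ follow arbitrary unknown distributions, and prices must be $\alpha$-Lipschitz in Euclidean distance. The seller observes only purchase decisions.

For fixed $d\ge3$ and $\alpha>0$, in the worst case over finite markets, finding an $\varepsilon$-optimal fair pricing takes $\varepsilon^{-(d+3)+o(1)}$ price experiments. This is the cost of tabulating the entire demand surface. Merely estimating the optimal fair revenue costs as much, even if the seller is told every segment's monopoly price and revenue. In contrast, $\widetilde O(\varepsilon^{-3})$ experiments estimate the unconstrained optimal revenue in every dimension.

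For a seller who must be fair in every round, the minimax regret is $T^{(d+2)/(d+3)+o(1)}$ when $d\ge3$. If the revenue functions are concave on $[0,1]$, it is $\widetilde\Theta(T^{(d+1)/(d+2)})$.

## 1 Introduction

An online seller can quote a different price to every customer. The practice is contested because nearly identical customers may pay very different amounts. Das, Dhamal, Ghalme, Jain and Gujar [8] address this with *$\alpha$-fairness*, which bounds the price difference between two segments by $\alpha$ times the distance between their features. They call the resulting problem *fair feature-based pricing* (FFP) and measure the lost revenue by the *cost of fairness* (CoF). For concave revenue functions they prove that CoF is at most 2, using an algorithm that needs only the peak of each revenue function.

In practice, demand is learned by offering prices and seeing who buys. How many such experiments are needed to find the *optimal* fair prices? How many does a regulator need to check what fairness costs?

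Brute force divides the feature space into $\varepsilon^{-d}$ cells, tries $\varepsilon^{-1}$ prices in each, and repeats each trial $\varepsilon^{-2}$ times. There are two reasons to hope for much less. Fairness ties neighboring prices together, so a good price in one cell narrows the search in the next. Also, revenue is an average over customers, so a sample of cells might reveal it. We show that from three features on, neither observation improves the exponent.

**Our Contributions.** The following bounds are worst-case over finite markets with features in $[0,1]^d$, for fixed $d$ and $\alpha>0$.

- For $d\ge3$, three tasks each take $\varepsilon^{-(d+3)+o(1)}$ experiments: finding an $\varepsilon$-optimal FFP, estimating its revenue, and estimating CoF when that revenue is at least $1/4$. The lower bounds allow adaptive, targeted and unfair experiments, and hold when all peaks are known (Theorem 1).
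- For $d\ge3$, a seller who posts fair prices in every round has minimax regret $T^{(d+2)/(d+3)+o(1)}$ (Theorem 1).
- For every $d$, concavity of revenue on $[0,1]$ gives minimax regret $\widetilde\Theta(T^{(d+1)/(d+2)})$ (Theorem 10 and Proposition 11). For arbitrary demand, the unconstrained optimal revenue can be estimated with $\widetilde O(\varepsilon^{-3})$ experiments (Proposition 12).

The lower bounds in Theorem 1 are the main contribution; the upper bounds adapt known methods. We show that fairness constraints can decode a secret-sharing scheme. One bit determines the optimal fair revenue, and it stays hidden until, up to a small loss in the exponent, every segment has been tested at every price.

## 2 Related Work

Individual fairness is due to Dwork et al. [9]. Chen, Simchi-Levi and Wang [7] learn prices that are Lipschitz in a utility index, and obtain regret of order $T^{2/3}$ for generalized linear demand. Xue et al. [18] find the minimax regret of Lipschitz-fair bandits with two arms and linear rewards. Chen et al. [6] treat nonparametric demand under a price constraint between groups. We make no assumption on demand or on how it depends on features.

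The closest work is that of Cesa-Bianchi et al. [5]. For Lipschitz losses and scalar actions, they obtain regret $\widetilde O(T^{(d+2)/(d+3)})$ against Lipschitz policies, and note that they know no matching lower bound. As they explain, the lower bound of Slivkins [17] uses a wider comparison class.

The usual argument falls one power short. It hides a good price in each of $r^{-d}$ cells that are $r$ apart. Fairness leaves only about $r/\varepsilon$ independent hiding places per cell, so it gives at most $\varepsilon^{-(d+2)}$. We obtain the missing power for learners that must themselves choose Lipschitz policies, as a fair seller must.

Our proof draws on several earlier ideas:

- Our networks are the closure problems of Picard [15].
- Hiding a bit in a random induced matching comes from Fischer et al. [10].
- Masking through an expander follows Siegel [16], with a closure argument of the kind used in proof complexity [1].
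- Hiding in repeated layers is inspired by the matching lower bound of Behnezhad, Roghani and Rubinstein [3]. Their graph is unknown to the algorithm, whereas our constraints are public.
- Composition by simulation is in the spirit of Gavinsky et al. [11].
- Perturbing an equal-revenue distribution is standard in pricing [13].

## 3 Preliminaries

### 3.1 Feature-based Pricing Model

A market has finitely many segments, with distinct features $x_1,\dots,x_K\in[0,1]^d$ and population shares $\beta_i$. The number $K$ is unrestricted. A consumer in segment $i$ has a random valuation $v\in[0,1]$ and buys at price $p\in[0,1]$ if $v\ge p$.

**Definition 1 ($\alpha$-fairness [8]).** A vector $\mathbf p\in[0,1]^K$ is *fair* if $|p_i-p_j|\le\alpha\|x_i-x_j\|_2$ for all $i,j$.

| Notation | Meaning |
|---|---|
| $\pi_i(p)=p\Pr_i(v\ge p)$ | Revenue function of segment $i$ |
| $(\widehat p_i,\widehat\pi_i)$ | Peak of $\pi_i$: a maximizer and the maximum |
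| $\Pi(\mathbf p)=\sum_i\beta_i\pi_i(p_i)$ | Revenue per consumer |
| $\widehat\Pi=\sum_i\beta_i\widehat\pi_i$ | Unconstrained optimal revenue |
| $\mathbf p^\star,\ \Pi^\star$ | An optimal fair vector and its revenue |
| $\mathrm{CoF}=\widehat\Pi/\Pi^\star$ | Cost of fairness |

From now on, "distance" means $\alpha\|\cdot\|_2$. Constants may depend on $d$ and $\alpha$. Lowering a price by $s$ lowers $\pi_i$ by at most $s$.

### 3.2 Learning from Purchases

The seller knows the features and shares, but not the valuation distributions. In an *experiment* she chooses any segment and any price, and sees whether a fresh consumer from that segment buys. Experiments may be adaptive.

Consider the least number of experiments with which one of the following tasks can be solved in every market, with probability at least $2/3$.

- $Q_{\rm price}(\varepsilon)$: output a fair $\mathbf p$ with $\Pi(\mathbf p)\ge\Pi^\star-\varepsilon$.
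- $Q_{\rm rev}(\varepsilon)$: estimate $\Pi^\star$ within $\varepsilon$.
- $Q_{\rm CoF}(\varepsilon)$: estimate CoF within $\varepsilon$, given that $\Pi^\star\ge1/4$.

**Definition 2 (Fair regret).** In each of $T$ rounds the seller posts a fair vector $\mathbf p_t$. A segment is then drawn from $\beta$, and she sees the segment and the purchase decision. Her regret is $\mathbb E\sum_t(\Pi^\star-\Pi(\mathbf p_t))$. Its minimax value is $\mathrm{Reg}(T)$.

**Theorem 1.** *Fix $d\ge3$ and $\alpha>0$. Each of $Q_{\rm price}(\varepsilon)$, $Q_{\rm rev}(\varepsilon)$ and $Q_{\rm CoF}(\varepsilon)$ equals $\varepsilon^{-(d+3)+o(1)}$, and*
$$\mathrm{Reg}(T)=T^{\frac{d+2}{d+3}+o(1)}.$$
*The lower bounds hold even for finitely supported valuations and a seller who is told every peak.*

A round can be simulated by one experiment. Outputting a uniformly random one of the $T$ posted vectors and applying Markov's inequality gives
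$$\mathrm{Reg}(T)\le\varepsilon T/3\quad\Longrightarrow\quad Q_{\rm price}(\varepsilon)\le T.\tag{1}$$

## 4 Learning FFP for Discrete Valuations

All the lower bounds in Theorem 1 come from one family of markets.

**Theorem 2.** *Fix $d\ge3$, $\alpha>0$ and $\eta>0$. For every sufficiently small $\delta$ there are features, shares, a number $\Delta\ge\delta$, and two random profiles of finitely supported valuation distributions, indexed by $y\in\{0,1\}$, such that:*

1. *The peaks are the same in every realization of either profile.*
2. *In every realization, $\Pi^\star=\frac14+\Delta y$.*
3. *For any procedure making at most $\delta^{-(d+3)+\eta}$ experiments, the laws of the transcript under $y=0$ and $y=1$ are within total variation distance $1/10$.*

We first build a combinatorial problem whose value is hard to estimate. We then realize it by fairness constraints at every scale.

### 4.1 Networks and Codes

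**Definition 3 (Network).** A *network* is a finite directed graph with real node weights $w_v$ and distinct input nodes $1,\dots,N$. A zero-one assignment $z$ to the nodes is *closed* if $z_v\le z_{v'}$ for every arc $v\to v'$. On input $\xi\in\mathbb R^N$, its score is
$$\sum_v w_vz_v+\sum_{i=1}^N\xi_iz_i.$$
The largest score of a closed assignment is $\mathrm{val}(\xi)$.

Suppose further nodes $o_1,\dots,o_m$ are designated as outputs. The network *converts* $\xi$ into $\xi'$ if, for every assignment to the outputs, the best score of a closed extension is $\sum_j\xi'_jz_{o_j}$.

Conversions can be placed side by side. They also compose: identify outputs of one network with inputs of the next, add their weights, and maximize over the first network first. Multiplying all weights by $\lambda>0$ gives a conversion of $\lambda\xi$ into $\lambda\xi'$. We use two elementary gates, in which unspecified weights are zero.

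- **Threshold.** Join the inputs by arcs in both directions. Give one of them weight $-\tau$ and an arc to the output. This converts $\xi$ into $(\sum_i\xi_i-\tau)_+$. With $\tau=0$ it adds nonnegative inputs.
- **Splitter.** Give the input $v$ weight $-1$. Add nodes $v_1,\dots,v_m$ of weight $1/m$, with arcs $v_j\to v$ and $v_j\to o_j$. This converts $\xi\in\{0,1\}$ into $m$ copies of $\xi/m$.

A *code* turns an input string $y$ into a random object that answers queries. Unless stated otherwise, the object is a bit string and a query reads one position.

**Definition 4 (Opacity).** A code is *$\rho$-opaque* if it has a randomized simulator, with query access to $y$, satisfying the following. For every $y$ and every adaptive strategy making a bounded, possibly random, number $q$ of queries:

- the simulator's answers have exactly the correct joint law;
- it reads at most $\mathbb E[q]/\rho$ bits of $y$ in expectation.

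It suffices to check deterministic strategies.

**Lemma 3.**

*(a) Applying independent $\rho$-opaque codes to separate bits, and appending constant bits, is $\rho$-opaque.*

*(b) Composing codes multiplies their opacities.*

*(c) For a $\rho$-opaque code of one bit, the transcripts of at most $Q$ queries under the two inputs are within total variation distance $Q/\rho$.*

*Proof.* (a) Fix the input. From the viewpoint of one simulator, the strategy and all the other simulators form a randomized strategy. Sum the resulting bounds.

(b) The strategy and the outer simulator form a strategy against the inner code. Their run has the same law as if the intermediate string were drawn in advance. Apply the outer bound conditionally on that string, and then the inner bound.

(c) Runs on the two inputs with the same coins agree until the bit is read. ∎

### 4.2 Hiding One Bit

Our first code is as opaque as we wish, and its decoded signal is a fixed fraction of its length.

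**Lemma 4.** *For every integer $A\ge1$ there are an integer $a$, an $A$-opaque code from a bit $\kappa$ to $16a$ bits, and a network that converts every codeword into $(a\mathbf 1\{\kappa=0\},\,a\mathbf 1\{\kappa=1\})$.*

*Proof.* Put $H=2A\cdot16^A$ and $a=2^{H-2}$. Call a vertex of $\{0,1\}^H$ even or odd according to its coordinate sum. Choose $j\in[H]$ uniformly, and consider the $a$ disjoint edges
$$M_j=\{(v,v+e_j): v\text{ even},\ v_j=0\}.$$
On each edge, give the even endpoint an independent uniform symbol $\sigma_v\in\{0,1\}$, and give the odd endpoint the symbol $\sigma_v\oplus\kappa$. All other vertices get the symbol $\bot$.

For each $(c,k)\in\{0,1\}^2$, the codeword has one bit per vertex:
$$\mathbf 1\{\sigma_v=c\}\ \text{ for even }v,\qquad \mathbf 1\{\sigma_v\ne c\oplus k\oplus1\}\ \text{ for odd }v.$$
Its length is $4\cdot2^H=16a$.

*Decoding.* For each $(c,k)$, take a copy of the vertices as input nodes, and give odd vertices weight $-1$. Draw arcs from each even vertex to all its neighbors and to an output $o$. Including the inputs, the net weight is $+1$ at even vertices with symbol $c$, is $-1$ at odd vertices with symbol $c\oplus k\oplus1$, and is zero elsewhere.

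If $z_o=0$, the best score is zero. Suppose $z_o=1$.

- If $\kappa\ne k$, each positive vertex forces its own negative partner in $M_j$, so the best score is zero.
- If $\kappa=k$, its partner has net weight zero. Its other neighbors have $j$th coordinate zero, and hence symbol $\bot$. The best score is therefore the number of even vertices with symbol $c$.

Adding the outputs for $c=0,1$ gives $a\mathbf 1\{\kappa=k\}$.

*Opacity.* The simulator draws $j$ and generates symbols as needed. It reads $\kappa$ only when both endpoints of an edge of $M_j$ have been queried.

Fix a deterministic strategy that makes at least one query. The first $2A$ levels of its binary decision tree mention fewer than $4^A$ vertices, which span fewer than $16^A$ edges. Hence
$$\Pr(\kappa\text{ is read})\le\frac{16^A}{H}+\Pr(q>2A)\le\frac{\mathbb E[q]}A.\qquad∎$$

This code is far longer than its opacity. We remove the waste by using it only for keys, each of which masks $a$ different bits.

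Given $D$ partitions of $[n]$, regard groups from different partitions as distinct. Let $\partial S$ be the set of groups containing exactly one element of $S$.

**Lemma 5.** *Fix $0<\eta<1$, $D=\lceil8/\eta\rceil$ and $a$. For every sufficiently large multiple $n$ of $a$, there are $D$ partitions of $[n]$ into groups of size $a$ such that $|\partial S|\ge|S|$ whenever $|S|\le n^{1-\eta}$.*

*Proof.* Choose the partitions independently and uniformly. Fix $S$ of size $k\le n^{1-\eta}$, and expose its $Dk$ placements in turn. Each lands in a group already meeting $S$ with conditional probability at most $ka/(n-k)\le2an^{-\eta}$.

With at most $Dk/4$ such collisions, $|\partial S|\ge Dk/2\ge k$. The probability that some $S$ has more is at most
$$\sum_{k\ge1}\Big(n\,2^D(2an^{-\eta})^{D/4}\Big)^k.$$
This tends to zero because $\eta D/4\ge2$. ∎

In the next lemma, the growth in length and the loss of signal do not depend on $A$.

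**Lemma 6.** *Let $A,a$ be as in Lemma 4 and $\eta,D,n$ as in Lemma 5. There are a code from $y\in\{0,1\}^n$ to $(16D+2)n$ bits and a network converting every codeword into $2^{1-D}y$. The code has an exact simulator. Against strategies with $q\le n^{1-\eta}$, it always reads at most $q$ input bits, and reads at most $\mathbb E[q]/A$ in expectation.*

*Proof.* Give every group $G$ an independent uniform key $\kappa_G$, and put
$$\mu_i=y_i\oplus\bigoplus_{G\ni i}\kappa_G .$$
The codeword consists of all the bits $\mu_i$, their complements, and independent encodings of the $Dn/a$ keys by Lemma 4.

*Decoding.* Decode each key, and split each of its two outputs $a$ ways. For each $i$ we now have, at strength one, both literals of each of the $D+1$ bits whose parity is $y_i$. Split each literal $2^{D-1}$ ways.

For each of the $2^D$ patterns of odd parity, feed its $D+1$ literals to a threshold gate with $\tau=D2^{1-D}$. The gate outputs $2^{1-D}$ if the pattern holds and zero otherwise. These outputs sum to $2^{1-D}y_i$.

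*Simulation.* Run the simulator of Lemma 4 for each key. Let $R$ be the set of keys these simulators have requested, and let $I$ be the set of $i$ for which $\mu_i$ or its complement has been queried. We must supply $(\mu_I,\kappa_R)$.

This vector is uniform on a coset of a binary subspace, and the subspace does not depend on $y$. The coset is determined by the values of the linear forms that vanish on the subspace. Suppose such a form uses the masked bits in $S\subseteq I$. Every key outside $R$ must cancel, so $\partial S\subseteq R$. The value of the form is $\bigoplus_{i\in S}y_i$.

Thus the law of $(\mu_I,\kappa_R)$ depends only on the bits of $y$ in
$$C=\bigcup\{S\subseteq I:\partial S\subseteq R\}.$$
The set $C$ grows with $I$ and $R$. At each request, the simulator updates $C$, reads $y$ on it, and samples the requested bit conditionally on the earlier ones. This is exact.

A group meeting $C$ exactly once meets one of the sets $S$ exactly once, so $\partial C\subseteq R$. If $q\le n^{1-\eta}$, Lemma 5 gives
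$$|C|\le|\partial C|\le|R|\le q.$$
Finally, conditioning on $(\mu,\kappa)$ and using Lemmas 3(a) and 4 gives $\mathbb E|R|\le\mathbb E[q]/A$. ∎

**Proposition 7.** *For every $0<\eta<1$ there are arbitrarily large $N$, an $N^{1-\eta}$-opaque code from a bit $y$ to $Y\in\{0,1\}^N$, and a network such that always*
$$\mathrm{val}(Y)=gy,$$
*where $g$ is a fixed number with $N^{1-\eta}\le g\le N$.*

*Proof.* Put $\eta'=\eta/3$, $D=\lceil8/\eta'\rceil$ and $s=(16D+2)2^{D-1}$. Choose an integer $A\ge s^{2/\eta'}$, and then a large multiple $n$ of the corresponding $a$.

Start with $n$ copies of $y$ and apply Lemma 6, with parameter $\eta'$, a total of $\ell=\lceil\log_A n\rceil$ times. Compose scaled copies of the decoders and add their $n$ outputs. This gives
$$N=n(16D+2)^\ell,\qquad g=n2^{(1-D)\ell},\qquad N/g=s^\ell\le sn^{\eta'/2}\le n^{\eta'}.$$
In particular, $N\le n^{1+\eta'}$ and $g\ge N^{1-\eta}$.

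Let $r=n^{1-\eta'}$. If a strategy makes at most $r$ queries, then every layer receives at most $r$ queries, and each layer divides their expected number by $A$. Truncating a general strategy after $\lfloor r\rfloor$ queries therefore gives
$$\Pr(y\text{ is read})\le\Pr(q>r)+\frac{\mathbb E[q]}{A^\ell}\le\frac{2\,\mathbb E[q]}r.$$
For large $n$ we have $r/2\ge N^{1-\eta}$. ∎

### 4.3 Constructing the Market

Fix a code and network from Proposition 7, with $N$ large. Add a *top* node of weight zero, with an arc to it from every other node. This makes the underlying graph connected and preserves $\mathrm{val}$. Set
$$b=3\lceil N^{1/d}\rceil,\qquad B=\lfloor b/6\rfloor,\qquad W=\max\{2,\max_v|w_v|\}.$$

**The template.** The *anchor* of a cube is the center of its top face. Place $N$ disjoint closed unit cubes, the *children*, in the interior of $[0,b]^d$. They fit because $(b/3)^d\ge N$.

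Draw the network in the remaining space, with the top node at the anchor of $[0,b]^d$. Also draw a connector from input node $i$ to the anchor of child $i$, ending perpendicular to that face. Since $d\ge3$, we can use polygonal curves that meet only at common nodes. This is the only use of the assumption $d\ge3$.

Let $u=1/\Lambda$, where $\Lambda\ge8$ is a large constant.

- From the middle of a straight piece of each arc, delete an open interval of length $4u$. In this gap put one point, a *valve*, at distance $2.5u$ from the tail side and $1.5u$ from the head side.
- Delete the last $1.5u$ of each connector, keeping the new endpoint.

Apart from the valves, what remains has one connected component per node. Replace each component by a finite subset that contains the node and all cut ends, and is connected by steps of length at most $u$. Call this subset the node's *wire*.

Near each gap and each connector's end the drawing is straight. Elsewhere distinct objects are a fixed positive distance apart. So for large $\Lambda$, any two of the wires, valves and child cubes are at least $3u$ apart, with these exceptions, all attained at the cut ends:

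| Pair | Distance |
|---|---|
| A valve and the wire of its arc's tail | $2.5u$ |
| A valve and the wire of its arc's head | $1.5u$ |
| Child $i$ and the wire of input $i$ | $1.5u$, attained at the child's anchor |

Let $P$ be the total number of wire points and valves.

**Features and shares.** Let $L\ge1$, and define $h_k=h_0b^k$ by $\Lambda h_L=\min\{1,\alpha\}$. A *unit of level $k$* occupies a cube of side $\Lambda h_k$.

At level zero it is a single point, a *leaf*, at the anchor. At level $k\ge1$ it is a scaled template with a unit of level $k-1$ in each child cube. Within such a unit we write $u=h_{k-1}$, so the distances above still apply. Its wire points and valves are its *own points*.

The segments are the points of one unit of level $L$, which fits in the feature space. Give each leaf mass $1$, and each own point at level $k$ mass $N^k$. A unit of level $k$ then has total mass $(kP+1)N^k$. Shares are proportional to masses.

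**Prices.** Each unit of level $k$ has a collection of price intervals of length $h_k$, its *windows*. The unit of level $L$ has the single window $[\frac12,\frac12+h_L]$.

For $k\ge1$, a window with left endpoint $c_0$ contains $B$ *lanes*
$$[c,c+3u],\qquad c=c_0+6uj,\quad 0\le j<B.$$
Each lane gives each child a *lower* window $[c,c+u]$ and an *upper* window $[c+2u,c+3u]$. By downward induction, distinct windows of a unit are at least $h_k$ apart, and distinct lanes of a unit are at least $3u$ apart.

Each segment has a set of *listed prices*:

- A wire point lists a low price $c$ and a high price $c+3u$ in every lane of its unit.
- A valve lists a low price $c$ and a high price $c+2u$ in every lane of its unit.
- A leaf lists both endpoints of each of its windows, and the price $1$.

A segment's listed prices lie in $[\frac12,1]$ and are at least $h_0$ apart.

**Hidden bits.** The window at level $L$ carries $y$. A window passes its bit to one uniformly chosen lane, and its other lanes carry zero. Each lane encodes its bit as $Y\in\{0,1\}^N$ by Proposition 7. In that lane, child $i$'s upper window carries $Y_i$, and its lower window carries zero. All choices use fresh randomness.

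**Valuations.** Put
$$\zeta=\frac{h_0}{20WN(LP+1)},\qquad\gamma_k=\zeta g^k.$$
Each listed price $p$ will earn $\frac14+\theta(p)$, where the *bonus* $\theta$ is zero except as follows.

- In a unit of level $k\ge1$, one designated point of the wire of node $v$ has bonus $w_v\gamma_{k-1}/N^k$ at all its high prices.
- If a leaf window carries $1$, its endpoints have bonuses $+\zeta$ and $-\zeta$, in an independent uniformly random order.
- Every leaf has bonus $2\zeta$ at price $1$.

Since $g\le N$, we have $|\theta|\le W\zeta\le h_0/20$. Let each valuation be supported on zero and the listed prices, with
$$\Pr(v\ge p)=\frac{1/4+\theta(p)}p\qquad\text{for listed }p.$$
These numbers lie in $(0,1)$. They decrease along the list because $h_0/4\ge2W\zeta$, so they define a distribution.

Only the leaves have random distributions, and every leaf peaks at $(1,\frac14+2\zeta)$. This proves part 1 of Theorem 2.

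### 4.4 Optimal Fair Revenue

For a unit $U$, let $E_U(\mathbf p)$ be the mass-weighted sum of $\pi_i(p_i)-\frac14$ over all its points.

If $\bar p$ is the least listed price at or above $p$, then
$$\pi_i(p)=\frac p{\bar p}\Big(\frac14+\theta(\bar p)\Big)\le\frac14+\theta(\bar p)-\frac{\bar p-p}5.\tag{2}$$
Call a point *stray* if its price exceeds all its listed prices, or if $\bar p-p\ge h_0/4$.

**Lemma 8.** *Let a window of a level-$k$ unit $U$ carry the bit $y'$.*

*(a) Some fair pricing of $U$ inside this window has $E_U=\gamma_ky'$.*

*(b) If $\mathbf p$ is fair, the anchor of $U$ is not stray, and its rounded price $\bar p$ lies in this window, then $E_U(\mathbf p)\le\gamma_ky'$.*

*Proof.* Both claims are immediate for a leaf. Let $k\ge1$ and argue by induction.

(a) Choose a lane carrying $y'$, with codeword $Y$, and an optimal closed assignment $z$. Price the wire of $v$ high exactly when $z_v=1$. Let each valve follow the head of its arc. Price child $i$ inductively, in its upper window if $z_i=1$ and its lower window otherwise. Then
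$$E_U=\gamma_{k-1}\Big(\sum_vw_vz_v+\sum_iY_iz_i\Big)=\gamma_ky'.$$

All prices lie in one lane, so only pairs closer than $3u$ need checking. Prices on one wire agree, and each child is fair by induction. A valve differs from its head wire by at most $u$, and a child differs from its input wire by at most $u$. Since $z$ is closed, a valve differs from its tail wire by at most $2u$. The pricing is therefore fair.

(b) Suppose first that an own point or a child's anchor is stray. That point has mass at least $N^{k-1}$, and by (2) it earns at most $\frac14+W\zeta-h_0/20$. Hence
$$E_U\le W\zeta(kP+1)N^k-N^{k-1}h_0/20\le0.\tag{3}$$

Otherwise, the rounded prices of any two of these points differ by less than their distance plus $u/4$. The points are connected by steps of length at most $2.5u$. Distinct lanes are at least $3u$ apart, and the price $1$ is more than $3u$ from every lane. So all their rounded prices lie in one lane of the given window. The same inequality shows the following.

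- Each wire is entirely low or entirely high. This defines an assignment $z$.
- Each valve agrees with its head wire, since disagreement means a difference of at least $2u$.
- A high tail wire forces a high valve, since otherwise they differ by $3u$. So $z$ is closed.
- The anchor of child $i$ lies in the upper window if $z_i=1$, and in the lower window otherwise.

Let $Y$ be the codeword of this lane. By (2) and induction,
$$E_U\le\gamma_{k-1}\Big(\sum_vw_vz_v+\sum_iY_iz_i\Big)\le\gamma_{k-1}\mathrm{val}(Y)\le\gamma_ky'.\qquad∎$$

Apply the lemma at level $L$, using (3) if the anchor is stray. We obtain
$$\Pi^\star=\frac14+\Delta y,\qquad\Delta=\frac{\zeta}{LP+1}\Big(\frac gN\Big)^L.\tag{4}$$

### 4.5 CoF and Regret Analysis

An experiment either has a known law or is equivalent to offering an endpoint of one leaf window. Regard the purchase decisions at these endpoints as a code of that window's bit.

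**Lemma 9.** *This code is $1/(16\zeta^2)$-opaque.*

*Proof.* For a transcript $\omega$, let $P_{y'}(\omega)$ be the probability of its answers, given its queries and the bit $y'$. Relative to $P_0$, the two orders of the bonuses have likelihood ratios $\prod_j(1+s_j)$ and $\prod_j(1-s_j)$, where $|s_j|\le4\zeta$. With $\lambda=16\zeta^2$, the AM–GM inequality gives
$$R_{y'}(\omega):=P_{y'}(\omega)-(1-\lambda)^{|\omega|}P_0(\omega)\ge0.$$

Before each answer, the simulator reads $y'$ with probability $\lambda$, unless it already has. Until then it answers according to $P_0$. Afterwards it extends $\omega$ by answer $o$ with probability proportional to $R_{y'}(\omega o)$.

We claim that it produces $\omega$ without reading with probability $(1-\lambda)^{|\omega|}P_0(\omega)$, and after reading with probability $R_{y'}(\omega)$. This follows by induction from
$$\sum_oR_{y'}(\omega o)=R_{y'}(\omega)+\lambda(1-\lambda)^{|\omega|}P_0(\omega).$$
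So the simulation is exact. It reads the bit with probability at most $\lambda\mathbb E[q]$. ∎

*Proof of Theorem 2.* Passing a bit to one of $B$ lanes is $B/2$-opaque. The simulator draws the lane, and reads the bit when that lane is queried. Suppose a deterministic strategy would query $j$ distinct lanes on all-zero answers. Then it finds the chosen lane with probability $j/B$, and makes at least $j/2$ queries in expectation.

By Lemmas 3 and 9 and Proposition 7, the whole market is a code of $y$ with opacity
$$\rho=\frac1{16\zeta^2}\Big(\frac{BN^{1-\eta}}2\Big)^L.$$

We have $(b/6)^d\le N\le b^d$ and $B\ge b/12$. Fix $N$ so large that $b^\eta\ge24\cdot6^d$. Put $m=b^L$, so that $\zeta=\Theta(1/(mL))$ as $L$ grows. For large $L$, this and (4) give
$$\rho/10\ge m^{d+3-(d+1)\eta},\qquad\Delta\ge m^{-1-(d+1)\eta}.$$

Given $\delta$, take the largest $L$ with $m^{-1-(d+1)\eta}\ge\delta$. Then $\Delta\ge\delta$ and $m\ge\delta^{-1/(1+(d+1)\eta)}/b$, so $\rho/10\ge\delta^{-(d+3)+O(\eta)}$. Apply Lemma 3(c) and rescale $\eta$. ∎

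*Proof of the lower bounds in Theorem 1.* Take $\delta=4\varepsilon$ in Theorem 2. By part 1, revealing the peaks gives no information.

An estimate of $\Pi^\star$ within $\varepsilon$ determines $y$. The value $\widehat\Pi$ is common to both cases and is at least $\frac14+\Delta$. So the two values of CoF differ by
$$\widehat\Pi\cdot\frac{4\Delta}{1/4+\Delta}\ge4\Delta,$$
and an estimate of CoF also determines $y$. Success probability $2/3$ would force total variation distance at least $1/3$.

Given a pricing procedure, check that its output is fair. Then estimate its revenue within $\varepsilon$, with probability $0.99$, using $O(\varepsilon^{-2})$ more experiments. Declare $y=1$ if the output is fair and the estimate exceeds $\frac14+\frac32\varepsilon$. This happens with probability at most $0.01$ when $y=0$, and at least $0.65$ when $y=1$.

By part 3, all three tasks need $\varepsilon^{-(d+3)+o(1)}$ experiments. Finally, for any fixed small $\eta>0$, apply (1) with $\varepsilon=T^{-1/(d+3-\eta)}$. For large $T$ this gives $\mathrm{Reg}(T)>\varepsilon T/3$. ∎

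## 5 Learning FFP for General Valuations

### 5.1 Proposed Algorithm

We run exponential weights [2] over a finite family of fair vectors. The smoothing follows Krishnamurthy et al. [14] in general, and the one-dimensional kernel of Bubeck, Lee and Eldan [4] under concavity. We apply the same perturbation to every segment, which preserves fairness.

Let $Z$ be an $\varepsilon$-net of the segments, with $|Z|=O(\varepsilon^{-d})$. For every choice of multiples $c_j\in[0,1]$ of $\varepsilon$, indexed by $j\in Z$, define the fair vector
$$\phi_i=\max\Big\{0,\ \max_{j\in Z}\big(c_j-\alpha\|x_i-x_j\|_2\big)\Big\}.$$
The resulting family $\Phi$ has $\ln|\Phi|=O(\varepsilon^{-d}\ln(2/\varepsilon))$. Rounding $\mathbf p^\star$ down on $Z$ gives some $\phi^\circ\in\Phi$ with $p_i^\star-3\varepsilon\le\phi_i^\circ\le p_i^\star$ for all $i$.

> **Algorithm 1.** Start with $P_1$ uniform on $\Phi$. In round $t$:
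>
> 1. Draw $\phi\sim P_t$ and independent uniform $U,V\in[0,1]$. Let $\bar\phi$ be the mean of $P_t$.
> 2. In the general version, set $\mathbf s=\phi-\varepsilon V\mathbf 1$. In the concave version, set $\mathbf s=(1-\varepsilon)(U\phi+(1-U)\bar\phi)+\varepsilon V\mathbf 1$.
> 3. Post the positive part of $\mathbf s$. Observe the segment $i$ and the revenue $r$.
> 4. Let $k_\psi$ be the density of $s_i$ given $\phi=\psi$. Set
> $$\ell_t(\psi)=\frac{(1-r)\,k_\psi(s_i)}{\sum_{\psi'}P_t(\psi')k_{\psi'}(s_i)},\qquad P_{t+1}(\psi)\propto P_t(\psi)e^{-\lambda\ell_t(\psi)}.$$

**Theorem 10.** *For every $d\ge1$ and suitable $\varepsilon,\lambda$, Algorithm 1 posts only fair vectors and has regret $O(T^{(d+2)/(d+3)}\sqrt{\log T})$. If every $\pi_i$ is concave on $[0,1]$, the concave version has regret $O(T^{(d+1)/(d+2)}\log T)$.*

*Proof.* Convex combinations, common shifts and positive parts preserve fairness.

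Given the past, let $G_t(\psi)$ be the expected revenue when $\psi$ is drawn, and let $\bar r_t=\langle P_t,G_t\rangle$. Conditionally on the past,
$$\mathbb E\,\ell_t(\psi)=1-G_t(\psi),\qquad\mathbb E\langle P_t,\ell_t^2\rangle\le\Gamma,$$
where $\Gamma$ is any uniform bound on $\int\max_\psi k_\psi(s)\,ds$. For nonnegative losses, the standard exponential weights inequality is
$$\sum_t\big(\langle P_t,\ell_t\rangle-\ell_t(\phi^\circ)\big)\le\frac{\ln|\Phi|}\lambda+\frac\lambda2\sum_t\langle P_t,\ell_t^2\rangle.$$
Optimizing $\lambda$ gives
$$\mathbb E\sum_t\big(G_t(\phi^\circ)-\bar r_t\big)\le\sqrt{2T\Gamma\ln|\Phi|}.$$

In the general version, $\Gamma=2/\varepsilon$ works and $G_t(\phi^\circ)\ge\Pi^\star-4\varepsilon$. Take $\varepsilon=T^{-1/(d+3)}$.

In the concave version, $s_i-(1-\varepsilon)\bar\phi_i=Uc+\varepsilon V$ for some $|c|\le1$ depending on $\psi$. Its density is at most $1/\max\{\varepsilon,|c|\}$, and vanishes at $z$ when $|z|>|c|+\varepsilon$. So the density is at most $\min\{1/\varepsilon,2/|z|\}$ on $[-2,2]$, and $\Gamma=O(\log(2/\varepsilon))$ works.

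The function $F(\mathbf p)=\mathbb E_V\Pi((1-\varepsilon)\mathbf p+\varepsilon V\mathbf 1)$ is concave. Jensen's inequality gives $\bar r_t\le F(\bar\phi)$, so
$$G_t(\phi^\circ)\ge\tfrac12\big(F(\phi^\circ)+F(\bar\phi)\big)\ge\tfrac12\big(F(\phi^\circ)+\bar r_t\big).$$
Also $F(\phi^\circ)\ge(1-\varepsilon)\Pi(\phi^\circ)\ge\Pi^\star-4\varepsilon$. Hence $\Pi^\star-\bar r_t\le4\varepsilon+2(G_t(\phi^\circ)-\bar r_t)$. Take $\varepsilon=T^{-1/(d+2)}$. ∎

**Tightness under concavity.** Here the usual testing argument suffices.

**Proposition 11.** *For every $d\ge1$, the minimax regret over markets with revenue functions concave on $[0,1]$ is $\Omega(T^{(d+1)/(d+2)})$.*

*Proof.* Let $\delta\le1/3$. Take $K=\Theta(\delta^{-d})$ segments of equal share, pairwise at least $\delta$ apart. Give each an independent uniform sign and the revenue function
$$\pi_\pm(p)=\tfrac12\min\{p,(1\pm\delta)(1-p)\}.$$
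These are concave, and $\pi_\pm(p)/p$ are valid purchase probabilities. The two peak prices differ by between $\delta/2$ and $\delta$, so the vector of peak prices is fair. A price on the wrong side of their midpoint loses at least $\delta/12$.

At positive prices, the two purchase probabilities are at most $1/2$, and the smaller is at least $1-2\delta$ times the larger. So one observation has Kullback–Leibler divergence at most $4\delta^2$.

Choose $\delta=\Theta(T^{-1/(d+2)})$ with $4\delta^2T/K\le1/8$. By Pinsker's inequality, each segment in each round is priced on the wrong side with probability at least $3/8$. The regret is at least $\delta T/32$. ∎

### 5.2 Estimating CoF

The numerator of CoF can be estimated by multilevel Monte Carlo [12].

**Proposition 12.** *In any market, $O(\varepsilon^{-3}\log^2(1/\varepsilon))$ experiments estimate $\widehat\Pi$ within $\varepsilon$ with probability $0.9$. The constant is absolute.*

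*Proof.* Let $J=\lceil\log_2(1/\varepsilon)\rceil$ and $M_i^0=0$. For $1\le j\le J$, try each multiple of $2^{-j}$ on segment $i$ a total of $J4^j$ times, and let $M_i^j$ be the largest empirical revenue. Rounding the peak price down and applying Hoeffding's inequality give $\mathbb E(M_i^j-\widehat\pi_i)^2=O(4^{-j})$.

For each $j$, average $M_i^j-M_i^{j-1}$ over $\lceil J4^{-j}\varepsilon^{-2}\rceil$ independent repetitions with $i\sim\beta$. The sum of these averages has bias $O(\varepsilon)$ and variance $O(\varepsilon^2)$. It uses $O(J^2\varepsilon^{-3})$ experiments. Apply Chebyshev's inequality and rescale $\varepsilon$. ∎

*Proof of the upper bounds in Theorem 1.* Theorem 10 bounds the regret. By the argument for (1), $\widetilde O(\varepsilon^{-(d+3)})$ experiments yield an $\varepsilon/2$-optimal fair vector with probability $0.9$. Another $O(\varepsilon^{-2})$ experiments estimate its revenue within $\varepsilon/2$ with probability $0.9$, and so estimate $\Pi^\star$.

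When $\Pi^\star\ge1/4$, combining this with Proposition 12 estimates CoF within $O(\varepsilon)$ with probability at least $0.7$. Rescale $\varepsilon$. ∎

## 6 Discussion

Without fairness, each segment is a separate pricing problem, and a sample of segments reveals the optimal revenue. With fairness and at least three features, the constraints can make that revenue depend on almost the whole demand surface. In the worst case, a regulator who only wants to measure CoF needs as many experiments, up to a factor $\varepsilon^{-o(1)}$, as a seller who wants the prices.

The result has limits. The hard markets are highly structured, and their constants grow very quickly as $\eta\to0$. Algorithm 1 is not computationally efficient. The regret lower bound of Theorem 1 concerns sellers who are fair in every round.

We have not settled arbitrary demand for $d=1$ or $d=2$. The upper bounds hold there, but our networks cannot be drawn without crossings. Whether planarity makes optimal fair prices polynomially easier to learn remains open.
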